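# When Individual Convergence Implies Collective Convergence in Extensive Games

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A learning algorithm is usually analyzed in a stationary environment and then used among other learners, who make its environment shift. This paper determines what the single-agent guarantee still implies, with no assumption about how the algorithms work. Call a rule *square convergent* if, in every stationary environment, its probabilities of error are almost surely square-summable. Thompson sampling is an example. For learners with noisy rewards or a minimum exploration probability, we prove four results: 1. In a generic extensive game with complete (perfect) information, any square convergent rules, one per node, converge together almost surely to the sub-game perfect equilibrium. 2. Square summability is the exact threshold. Under any error bound that is not square-summable, only the last moves of the game are determined. 3. In general extensive games, the possible limits are exactly the profiles that survive a form of backward induction. 4. With private noise, every strict equilibrium is reached with positive probability, whichever square convergent rules are used.

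**Keywords:** Multi-agent learning, Extensive games, Backward induction, Absolute continuity.

## 1. INTRODUCTION

Most guarantees in reinforcement learning concern one agent in a stationary environment. They do not apply directly when several agents learn together, since each agent then alters the environment of the rest. The usual remedy is to analyze the joint process afresh for each family of algorithms. That remedy is unavailable when the agents are built by different parties and all we know is how each performs alone.

Huang and Sycara [7] studied this difficulty in complete-information extensive games (CEGs). They distinguished *individual* convergence, to optimal play against fixed opponents, from *collective* convergence, to the sub-game perfect equilibrium (SPE) when everyone learns. For learning automata they argued from the first to the second by induction on the tree. The last movers face a stationary problem and converge. Their predecessors then face a nearly stationary problem, the single-agent theorem is invoked again, and so on.

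If this argument were valid in general, single-agent theorems would become multi-agent theorems for free. But the later movers may never stop changing, and a theorem about stationary environments says nothing explicit about nearly stationary ones. We determine when the argument is valid, both in terms of the learners and in terms of the game.

Let $e_n$ be a learner's probability of error at its $n$th move in a stationary environment. We call its rule *square convergent* if $\sum_n e_n^2<\infty$ almost surely. Our contributions are these:

1. Any square convergent rules converge collectively to the SPE of a generic CEG. They may differ from node to node, and may even have been designed to recognize each other. Every almost sure single-agent property carries over to the game (Theorem 1 and Corollary 1).
2. The condition is sharp. For every sequence with $\sum_n b_n^2=\infty$, rules that eventually satisfy $e_n\le b_n$ can converge to any profile in which the last movers act optimally (Theorem 4).
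3. In general extensive games, with hidden moves and ties allowed, we find the exact set of possible limits (Theorems 1 and 3). For generic deterministic payoffs, collective convergence is guaranteed precisely when nothing but chance moves is hidden (Corollary 2). This answers, for single-agent guarantees as such, the question about incomplete information with which [7] ends.
4. With private noise, every strict equilibrium is reached with positive probability (Theorem 2).

The reason for the threshold is statistical. A learner with square-summable errors disturbs the others so little that their observations are absolutely continuous with respect to stationary ones. A larger disturbance can be detected, and a rule can make its behavior depend on detecting it.

Sections 2 and 3 describe the games and the learners. Section 4 proves the positive results and Section 5 their converses. Section 6 gives examples, Section 7 discusses related work, and Section 8 concludes.

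## 2. EXTENSIVE GAMES AND BACKWARD INDUCTION

Let $G$ be a finite game tree. A non-leaf node is either a decision node or a chance node whose moves have fixed positive probabilities. We write $\langle w,a\rangle$ for the successor of node $w$ under action $a$.

The decision nodes are partitioned into information sets, and $S$ is the collection of these sets. Each $s\in S$ has an action set $A(s)$ with at least two elements, and no play meets $s$ twice. The game is a *CEG* if every information set is a single node. It is *simultaneous* if every play meets every information set.

As the algorithms of [7] do for nodes, we attach one learner to each $s\in S$, and we call that learner $s$ too. A player who runs one algorithm over complete plans is covered by passing to the normal form. Learner $s$ is *called* if the play meets $s$.

When play ends, a vector $(y_s)_{s\in S}$ is drawn from a law that depends only on the leaf. Each learner that was called sees its own *observation* $y_s$, which lies in a finite set $Y_s$. Its reward is $r_s(y_s)$, where $r_s$ is a nonconstant function on $Y_s$. The observation may be the owner's payoff alone, or may include more, such as the moves made. Observations are *noisy* if each $y_s$ has full support at every leaf. They are *privately noisy* if the whole vector has full support at every leaf.

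Fix an exploration floor $\sigma$ with $0\le\sigma<1/\max_s|A(s)|$. Let $\Delta_s$ be the set of distributions on $A(s)$ that give every action probability at least $\sigma$, and let $\Pi=\prod_s\Delta_s$. Throughout, we work in one of two settings:

- **(S1)** $\sigma>0$. The game and the observations are arbitrary.
- **(S2)** $\sigma=0$. Observations are noisy, and $G$ is a CEG or is simultaneous.

Setting (S1) includes the deterministic payoffs of [7]. Setting (S2) includes success/failure rewards with no forced exploration.

An *environment* for $s$ is a family $\nu=(\nu(a))_{a\in A(s)}$ of distributions on $Y_s$. In (S2) we consider only environments with full support. Let $\mathrm{opt}(\nu)$ be the set of actions with the highest expected reward.

A profile $\pi\in\Pi$ creates an environment $\nu_s^\pi$. Here $\nu_s^\pi(a)$ is the law of $y_s$, given that $s$ is called, when $s$ takes $a$ and the others follow $\pi$. Let $\rho^\pi(v\mid s,a)$ be the probability that learner $v$ is called, under the same conditions. In a CEG we define both by forcing play to $\langle s,a\rangle$, so they make sense even if $\pi$ does not reach $s$.

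We use two elementary facts. First, $\nu_s^\pi(a)$ is a rational function of $\pi$ without poles on $\Pi$, and its support does not depend on $\pi$. Second, with $\|\cdot\|$ the $\ell^1$ norm, there is a constant $C$ such that

$$\|\nu_s^\pi(a)-\nu_s^x(a)\|\le C\sum_{v\ne s}\rho^\pi(v\mid s,a)\,\|\pi_v-x_v\|\qquad(\pi,x\in\Pi).\tag{1}$$

To check these in (S1), note that all leaves have probability bounded away from zero. So $\nu_s^\pi(a)$ has constant support and is a Lipschitz ratio of polynomials. It involves $\pi_v$ only if some play contains both $(s,a)$ and $v$, and then $\rho^\pi(v\mid s,a)$ is bounded away from zero.

In (S2), $\nu_s^\pi(a)$ is a polynomial and has full support. In a simultaneous game $\rho=1$, which gives (1). In a CEG, couple the plays under $\pi$ and $x$ from $\langle s,a\rangle$. They first separate at $v$ with probability at most $\rho^\pi(v\mid s,a)\|\pi_v-x_v\|/2$, which again gives (1).

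We now extend backward induction to all these games. For $p\in\Delta_s$ and nonempty $B\subseteq A(s)$, put

$$d(p,B)=\sum_{a\notin B}(p(a)-\sigma).$$

Given sets $B_s\subseteq A(s)$, define

$$F=\{\pi\in\Pi: d(\pi_s,B_s)=0\text{ for all }s\}.\tag{2}$$

Start with $B_s=A(s)$ and all learners unsettled. Repeat the following step as long as possible:

> Find an unsettled $s$ whose environment $\nu_s^\pi$ is the same for all $\pi\in F$. Call this environment $\nu_s$, replace $B_s$ by $\mathrm{opt}(\nu_s)$, and declare $s$ *settled*.

Let $F^*$ be the final $F$. Theorems 1 and 3 hold for any order of the steps, and together they show that $F^*$ does not depend on the order.

We say there are *no ties* if every set $\mathrm{opt}(\nu_s)$ that arises is a singleton. In a CEG with no ties, all nodes are settled from the leaves upward. Then $F^*=\{x^*\}$, where $x^*$ is the SPE of the game with floor $\sigma$. For $\sigma=0$ this is the ordinary SPE. By continuity, a game with no ties at $\sigma=0$ has the same preferred actions for all small $\sigma$.

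## 3. LEARNING RULES

The *history* of learner $s$ is the sequence of its own action-observation pairs. A *rule* is any map $f_s$ from finite histories to $\Delta_s$. The game is played in episodes $t=1,2,\dots$. In episode $t$ the learners randomize independently according to $\pi^t$, where $\pi_s^t$ is $f_s$ applied to the current history of $s$. We write $P$ for the law of this joint process.

A rule can also run alone in a stationary environment $\nu$, where action $a$ yields a fresh observation from $\nu(a)$. Let $P_\nu$ be the law of its infinite history. If $p_n$ is the distribution it uses at its $n$th call, its *error* is

$$e_n=d(p_n,\mathrm{opt}(\nu)).$$

For $\sigma=0$ this is the conditional probability of a suboptimal action. In general it is comparable to the expected reward lost relative to the best element of $\Delta_s$.

A rule is **individually convergent** if $N^{-1}\sum_{n\le N}e_n\to0$ almost surely in every environment. This is the notion of [7], applied to one node and read almost surely. A rule is **square convergent** if $\sum_n e_n^2<\infty$ almost surely in every environment. No uniformity over environments is required.

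For example, take numbers $b_n\in[0,1]$ and a distribution $u\in\Delta_s$ with full support. The *$b$-greedy* rule uses

$$p_n=(1-b_n)\hat p_n+b_nu,$$

where $\hat p_n$ gives probability $\sigma$ to all actions except one with the highest sample mean reward. If $\sigma>0$ or $\sum b_n=\infty$, every action is taken infinitely often and the sample means converge. Hence, almost surely, $e_n\le b_n$ for all large $n$. This remains true if the rule is adopted only after finitely many calls.

We use the martingale strong law and the conditional Borel–Cantelli lemma [6]. The latter says that, almost surely, a series of adapted $[0,1]$-valued variables converges exactly when the series of their conditional expectations does.

## 4. WHAT SQUARE CONVERGENCE GUARANTEES

Fix arbitrary rules, a learner $s$, and an environment $\nu=\nu_s^x$ with $x\in\Pi$. Let $\kappa$ be the least positive probability in $\nu$. We measure the shift in the environment of $s$ by

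$$D_s(t)=\sum_{j\le t:\ s\text{ called}}\|\nu_s^{\pi^j}(a_j)-\nu(a_j)\|^2,$$

where $a_j$ is the action of $s$ in episode $j$.

For a set $H$ of finite histories, let $\tau_H$ be the first $t\ge0$ such that the history of $s$ after $t$ episodes lies in $H$. Let $[H]$ be the set of infinite histories with a prefix in $H$. The first lemma adapts the classical criteria of [9, 10] to a learner that is called intermittently.

**Lemma 1:** (a) For all $H$ and $K\ge0$,

$$P\big(\tau_H<\infty,\ D_s(\tau_H)\le K\big)\le e^{K/(2\kappa)}\,P_\nu([H])^{1/2}.\tag{3}$$

(b) Suppose $D_s(\infty)<\infty$ almost surely and $P_\nu(E)=0$. Then the event that $s$ is called infinitely often and has its history in $E$ has probability zero.

**Proof:** In an episode $t$ in which $s$ is called, write $\mu_t=\nu_s^{\pi^t}(a_t)$ and let $y_t$ be its observation. Put $\ell_t=\mu_t(y_t)/\nu(a_t)(y_t)$. In other episodes put $\ell_t=1$. The supports agree, so $L_t=\ell_1\cdots\ell_t$ is positive and finite.

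Given the past, the call and the action, $y_t$ has law $\mu_t$. The conditional mean of $\ell_t$ is therefore

$$1+\sum_y\frac{(\mu_t(y)-\nu(a_t)(y))^2}{\nu(a_t)(y)}\le\exp\big(\|\mu_t-\nu(a_t)\|^2/\kappa\big),$$

where the sum is over the common support. Thus $L_te^{-D_s(t)/\kappa}$ is a nonnegative supermartingale. If $J$ is the event in (3), optional stopping gives

$$\mathbb E[L_{\tau_H};J]\le e^{K/\kappa}.\tag{4}$$

For a finite history $h$, put $\omega(h)=\mathbb E[1/L_{\tau_{\{h\}}};\tau_{\{h\}}<\infty]$. Learner $s$ is called at most once while its history is $h$, and $L$ does not change before that call. At that call it takes $a$ with probability $f_s(h)(a)$. It then observes $y$ with probability $\mu_t(y)$, and $1/L$ is multiplied by $\nu(a)(y)/\mu_t(y)$. Hence

$$\omega(h,(a,y))\le\omega(h)\,f_s(h)(a)\,\nu(a)(y).$$

By induction, $\omega(h)\le P_\nu([\{h\}])$. Summing over the members of $H$ that have no proper prefix in $H$ gives

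$$\mathbb E[1/L_{\tau_H};\tau_H<\infty]\le P_\nu([H]).\tag{5}$$

By Cauchy–Schwarz, $P(J)^2$ is at most the product of the left sides of (4) and (5). This proves (a).

For (b), outer regularity puts $E$ inside open sets of arbitrarily small $P_\nu$-measure. Every open set has the form $[H]$. By (3), the event in (b) has a null intersection with $\{D_s(\infty)\le K\}$. Now let $K\to\infty$. □

The next lemma bounds the shift by the errors of the other learners. Given sets $B_v$, put

$$W_v(t)=\sum_{j\le t:\ v\text{ called}}d(\pi_v^j,B_v)^2.$$

**Lemma 2:** Suppose $\nu_s^\pi=\nu$ for every $\pi$ in the set $F$ of (2). Then for every stopping time $\tau\le\infty$,

$$\mathbb E\,D_s(\tau)\le C'\sum_v\mathbb E\,W_v(\tau),\qquad C'=4C^2|S|.$$

**Proof:** Write $\pi=\pi^t$ and $d_v=d(\pi_v,B_v)$. Moving the excess probability into $B_v$ gives a profile $x'\in F$ with $\|\pi_v-x'_v\|=2d_v$. By (1), Cauchy–Schwarz and $\rho^2\le\rho$,

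$$\|\nu_s^\pi(a)-\nu(a)\|^2\le C'\sum_{v\ne s}\rho^\pi(v\mid s,a)\,d_v^2.$$

Multiply by the conditional probability that $s$ is called and takes $a$, and sum over $a$. The coefficient of $C'd_v^2$ becomes the probability that both $s$ and $v$ are called, which is at most the probability that $v$ is called. So, given the past, the expected increment of $D_s$ is at most $C'$ times that of $\sum_vW_v$. Multiply by $\mathbf 1\{\tau\ge t\}$, take expectations and sum over $t$. □

We need no separate assumption about exploration.

**Lemma 3:** In every environment, an individually convergent rule almost surely takes every action infinitely often.

**Proof:** This is clear if $\sigma>0$. In (S2), suppose that in environment $\nu$ action $a$ is taken at most $m$ times with positive probability. Every action has expected reward below $\max r_s$. We can therefore change $\nu(a)$ alone, keeping full support, to obtain an environment $\nu'$ in which only $a$ is optimal.

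Let $c=\min_y\nu'(a)(y)/\nu(a)(y)\in(0,1]$. A finite history containing $a$ at most $m$ times is at least $c^m$ times as likely under $\nu'$ as under $\nu$. So under $\nu'$, too, $a$ is taken at most $m$ times with positive probability. But individual convergence gives $\sum_np_n(a)=\infty$ almost surely under $\nu'$. This contradicts conditional Borel–Cantelli. □

**Theorem 1:** Suppose every settled learner uses a square convergent rule. The other rules are arbitrary. Then for every settled $s$:

(i) Almost surely $W_s(\infty)<\infty$, where $B_s=\mathrm{opt}(\nu_s)$.

(ii) Every property of the history of $s$ that holds almost surely in the stationary environment $\nu_s$ holds almost surely in the game, on the event that $s$ is called infinitely often.

In particular, the distance from $\pi^t$ to $F^*$ tends to zero almost surely on the event that all learners are called infinitely often. That event has probability one if $\sigma>0$ or $G$ is simultaneous.

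**Proof:** We use induction on the order of settlement. Let $s$ be the next learner to be settled, and take the sets $B_v$ as they stand just before that step. For unsettled $v$ we have $W_v\equiv0$. For settled $v$ we have $W_v(\infty)<\infty$ almost surely, by induction.

Let $\tau_m$ be the first time at which $\sum_vW_v\ge m$. Then $\sum_vW_v(\tau_m)\le m+|S|$, so Lemma 2 with $\nu=\nu_s$ gives $D_s(\tau_m)<\infty$ almost surely. Almost surely $\tau_m=\infty$ for some $m$. Hence $D_s(\infty)<\infty$, and Lemma 1(b) gives (ii).

If $s$ is called finitely often, (i) is trivial. Otherwise, apply (ii) to the property $\sum e_n^2<\infty$. The last assertion follows from (i), since $\pi_s^t$ is the distribution that $s$ uses at its next call. □

**Corollary 1:** In a CEG with no ties, let all learners use square convergent rules. Almost surely, every node is visited infinitely often, $\pi^t\to x^*$, and every player's long-run average reward equals its reward under $x^*$.

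**Proof:** By Lemma 3 and Theorem 1(ii), a decision node that is visited infinitely often sends play to each successor infinitely often. The same holds at chance nodes. Induction from the root gives the first claim. Theorem 1 gives the second, and continuity of expected rewards gives the third. □

Part (ii) explains why the learners cannot escape the SPE by signaling to each other. Any test for such a signal that almost surely raises finitely many alarms in a stationary environment also raises finitely many in the game.

When learners depend on each other in a cycle, the induction has nowhere to start. Inequality (3) still lets us control all of them at once. Call $x\in\Pi$ a *strict equilibrium* if, for every $s$, the set $\mathrm{opt}(\nu_s^x)$ is a singleton and $d(x_s,\mathrm{opt}(\nu_s^x))=0$. For a normal-form game with $\sigma=0$, this is a strict Nash equilibrium.

**Theorem 2:** Suppose observations are privately noisy, and either $\sigma>0$ or $G$ is simultaneous. For any square convergent rules and any strict equilibrium $x$,

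$$P(\pi^t\to x)>0.$$

**Proof:** Put $\nu_s=\nu_s^x$ and $B_s=\mathrm{opt}(\nu_s)$, so that $F=\{x\}$. Let $\varphi_s(h)$ be the probability that the rule of $s$, continued from $h$ in the stationary environment $\nu_s$, accumulates further squared error exceeding 1. Under $P_{\nu_s}$, the values of $\varphi_s$ along the history form a nonnegative supermartingale. Its mean tends to zero by square convergence, so it tends to zero almost surely.

Fix $\eta>0$. Consider an auxiliary process with the same tree and rules, in which a learner $s$ that takes $a$ receives an independent observation from $\nu_s(a)$. Every learner is called infinitely often, and its history has law $P_{\nu_s}$. Hence some finite sequence of episodes has positive probability and leaves $\varphi_s\le\eta$ for all $s$ simultaneously. Because observations are privately noisy, the same sequence has positive probability in the real process.

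Condition on this sequence and restart the clock, regarding the continuations as new rules. Let $\tau$ be the first time at which some $W_v$ exceeds 1. Then $W_v(\tau)\le2$ for all $v$. Lemma 2 gives $\mathbb E\,D_s(\tau)\le2C'|S|$ for every $s$.

Let $H_s$ be the set of histories of $s$ along which its squared errors, measured in $\nu_s$, sum to more than 1. For the new rule, $P_{\nu_s}([H_s])\le\eta$. If $\tau<\infty$, then $\tau=\tau_{H_s}$ for some $s$. Take $\kappa$ to be the least positive probability in any $\nu_s$. Markov's inequality and (3) give

$$P(\tau<\infty)\le|S|\left(\frac{2C'|S|}{K}+e^{K/(2\kappa)}\sqrt\eta\right).$$

The constants do not depend on $\eta$. Choose $K$ large and then $\eta$ small, so that the right side is below $1/2$. On $\{\tau=\infty\}$ every $W_v$ is bounded, and every learner is called infinitely often. Hence $\pi^t\to x$ there. □

Thus square convergent learners cannot select among strict equilibria with certainty, even when their interests coincide.

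## 5. WHAT CANNOT BE GUARANTEED

We now show that neither the set $F^*$ nor square summability can be improved. The rules we construct follow a script for as long as their observations look as they would if everyone else were following one.

**Lemma 4:** Let $(f_s)$ be rules under which all learners are almost surely called infinitely often. For each $s$ in a set $S'$, let $E_s$ be a Borel set that almost surely contains its history, and let $g_s$ be any rule. For every $\delta>0$ there are rules $f'_s$, $s\in S'$, such that:

(i) $f'_s$ follows $f_s$ until it possibly switches permanently to $g_s$. Any infinite history along which it never switches lies in $E_s$.

(ii) The joint process with the rules $f'_s$ can be coupled to agree forever with the original one, with probability at least $1-\delta$.

**Proof:** By inner regularity, there is a compact set $K_s\subseteq E_s$ that contains the history of $s$ with probability at least $1-\delta/|S|$. Put $f'_s(h)=f_s(h)$ if $h$ is a prefix of a member of $K_s$, and $f'_s(h)=g_s(h)$ otherwise. Since $K_s$ is closed, (i) holds. The two processes agree whenever all the original histories lie in their sets $K_s$, which gives (ii). □

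Let $\hat\nu_a(m)$ be the empirical law of the first $m$ observations that follow action $a$ in a history. The history *has limit $\nu$* if every action occurs infinitely often and $\hat\nu_a(m)\to\nu(a)$ for all $a$. It is *slow* if, in addition, for some $a$,

$$\|\hat\nu_a(m)-\nu(a)\|>m^{-1/4}\quad\text{for infinitely many }m.$$

In a stationary environment, under any rule, the observations following $a$ can be read from an i.i.d. sequence. By Hoeffding's inequality and Borel–Cantelli, the history almost surely is not slow and has no limit other than the true environment.

In the game, suppose that almost surely $\pi^t\to\pi$ and $s$ takes every action infinitely often. Then its history almost surely has limit $\nu_s^\pi$, by continuity and the martingale strong law.

A *script* for a set $F'\subseteq\Pi$ is a rule that ignores its observations. At its $n$th call it uses the uniform distribution with weight $1/n$, and its own component of a predetermined member of $F'$ with weight $1-1/n$.

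**Lemma 5:** Let $F'\subseteq\Pi$ be convex and let $x\in F'$. Let $Z$ be a possibly empty set of learners with $\pi_s=x_s$ for all $s\in Z$ and $\pi\in F'$. Give each $s\in Z$ a rule with this property: whatever the others do, almost surely, if $s$ is called infinitely often then it takes every action infinitely often and $\pi_s^t\to x_s$.

Then there are scripts for $F'$ for the remaining learners such that, almost surely, $\pi^t\to x$ and the history of every $s$ has limit $\nu_s^x$. Moreover, that history is almost surely slow whenever $\nu_s^\pi$ is nonconstant on $F'$.

**Proof:** With any scripts, all learners take all actions infinitely often. Indeed, a scripted action has probability at least $1/(n|A(s)|)$ at the $n$th call. If $\sigma>0$ or $G$ is simultaneous, every learner is called infinitely often. In a CEG this follows by induction from the root.

Let $U$ be the set of learners whose environment is nonconstant on $F'$. If $U$ is empty, use $x$ throughout. Otherwise choose, for each $s\in U$, a profile $\bar x^s\in F'$ with $\nu_s^{\bar x^s}\ne\nu_s^x$. Let $s(1),s(2),\dots$ cycle through $U$, and put

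$$x^k=x+\tfrac1k\big(\bar x^{s(k)}-x\big)\in F'.$$

A nonconstant rational function of one variable takes each value finitely often. Hence $\nu_{s(k)}^{x^k}\ne\nu_{s(k)}^x$ for all but finitely many $k$.

The scripts use $x^k$ at calls $n_{k-1}<n\le n_k$. We set $n_0=0$ and choose the $n_k$ recursively. For an exceptional $k$, put $n_k=n_{k-1}+1$.

For any other $k$, consider the process in which the $k$th block never ends. In it $\pi^t\to x^k$, so the history of $s(k)$ has limit $\nu_{s(k)}^{x^k}$. Almost surely, therefore, that history satisfies

$$\|\hat\nu_a(m)-\nu_{s(k)}^x(a)\|>m^{-1/4}\quad\text{for some }a\text{ and some }m\ge k.\tag{6}$$

Choose $n_k>n_{k-1}$ so that (6) is witnessed within $n_k$ episodes with probability at least $1-2^{-k}$. No learner is called more than $n_k$ times in these episodes. The same bound therefore holds for the completed scripts.

Under the completed scripts $\pi^t\to x$, so every history has the stated limit. By Borel–Cantelli, (6) holds for all large $k$. Hence the history of every member of $U$ is slow. □

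**Theorem 3:** For every $x\in F^*$ and $\delta>0$, there are square convergent rules under which, with probability at least $1-\delta$, all learners are called infinitely often and $\pi^t\to x$. In every stationary environment these rules almost surely satisfy $e_n\le1/n$ for all large $n$.

**Proof:** Apply Lemma 5 with $F'=F^*$ and $Z=\emptyset$. Since backward induction has stopped, every unsettled learner has an environment that is nonconstant on $F^*$. Let $E_s$ be the set of histories that have limit $\nu_s^x$ and, if $s$ is unsettled, are also slow. Apply Lemma 4 to all learners, taking $g_s$ to be $b$-greedy with $b_n=1/n$. This gives the claim about the joint process.

Now run $f'_s$ alone in an environment $\nu$. If it switches, then $e_n\le1/n$ eventually. If $s$ is unsettled, or if $\nu\ne\nu_s^x$, then $E_s$ is null, so the rule switches almost surely.

In the remaining case $s$ is settled and $\nu=\nu_s$. Its script mixes a distribution with zero error and the uniform distribution, the latter with weight $1/n$. So $e_n\le1/n$ even if it never switches. □

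Theorems 1 and 3 give a dichotomy. A settled learner must converge to its backward induction actions. An unsettled learner can converge to anything, even a strictly dominated action.

This identifies the information that learners need. Say that $s$ is *uncertain about* $v$ if $v$ precedes $s$ on some play, but no single action of $v$ precedes all nodes of $s$.

**Corollary 2:** Let $\sigma>0$. Suppose each observation determines the leaf, as it does when payoffs are deterministic and distinct.

(i) If no learner is uncertain about another and there are no ties, then $F^*$ is a single strict equilibrium. All square convergent rules converge to it almost surely.

(ii) If $s$ is uncertain about $v$, then neither is settled. For every pair in $\Delta_s\times\Delta_v$ and every $\delta>0$, some square convergent rules make $(\pi_s^t,\pi_v^t)$ converge to that pair with probability at least $1-\delta$.

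**Proof:** (i) If $v$ precedes $s$, then all plays through $s$ contain the same action of $v$, and its probability cancels from $\nu_s^\pi$. So $\nu_s^\pi$ depends only on learners that follow $s$. Every node of such a learner lies below a node of $s$. We can therefore settle all learners in decreasing order of the depth of their shallowest node. Now apply Theorem 1.

(ii) Choose nodes $w_1,w_2\in s$ and an action $c$ of $v$ that precedes $w_1$ but not $w_2$. Take distinct $a,a'\in A(s)$.

The probability ratio of a leaf reached through $\langle w_1,a\rangle$ to one reached through $\langle w_1,a'\rangle$ varies with $\pi_s$. Observations determine leaves, so $\nu_v^\pi(c)$ varies with $\pi_s$. Thus $v$ cannot be settled before $s$.

Next take a leaf reached through $\langle w_1,a\rangle$, and one reached through $\langle w_2,a\rangle$ whose play avoids action $c$ of $v$. The latter exists because $|A(v)|\ge2$. Their probability ratio varies with $\pi_v$, so $s$ cannot be settled before $v$. Hence neither is ever settled, and Theorem 3 applies. □

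It remains to show that square summability is the right condition. A *last mover* in a CEG is a node all of whose successors are leaves. Its environment $\nu_s$ does not depend on the other learners.

**Theorem 4:** Let $G$ be a CEG without chance nodes in which, for each learner, distinct leaves have distinct expected rewards. Let $\sigma\ge0$ be sufficiently small. Let $b_n\in[0,1]$ satisfy $\sum b_n^2=\infty$, and let $x\in\Pi$ be any profile with $d(x_s,\mathrm{opt}(\nu_s))=0$ at every last mover. For every $\delta>0$ there are individually convergent rules such that:

(i) In every stationary environment, each rule almost surely has $e_n\le b_n$ for all large $n$. All rules other than those of the last movers are also square convergent.

(ii) $P(\pi^t\to x)\ge1-\delta$.

**Proof:** We use the Abel–Dini theorem: if $c_n\ge0$ has partial sums $C_n\to\infty$, then $\sum c_n/(1+C_n)=\infty$ and $\sum c_n/(1+C_n)^2<\infty$. Replacing $b_n$ by $b_n(1+\sum_{m\le n}b_m^2)^{-1/2}$, we may assume $b_n\to0$. Put $b'_n=b_n/(1+\sum_{m\le n}b_m)$. Then $b'_n\le b_n$, $\sum b'_n=\infty$ and $\sum(b'_n)^2<\infty$.

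Give each last mover $v$ a $b$-greedy rule. If $v$ has a parent, choose the exploration distribution $u_v$ so that the parent's expected reward under $u_v$ differs from that under $x_v$. This is possible because that reward is a nonconstant affine function on $\Delta_v$.

Apply Lemma 5 with $Z$ the set of last movers and $F'$ the set of profiles that agree with $x$ on $Z$. For each $s\notin Z$ we now find a set $E_s$ that almost surely contains its history but is null in every stationary environment. Choose an action $a$ for which $v=\langle s,a\rangle$ is not a leaf.

*Case 1: $v\notin Z$.* At $\sigma=0$, two pure profiles in $F'$ that differ only at $v$ lead from $v$ to distinct leaves. They therefore give $s$ different expected rewards after $a$. By continuity, the same holds for the corresponding profiles with a small floor. So $\nu_s^\pi$ is nonconstant on $F'$, and we let $E_s$ be the set of slow histories.

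*Case 2: $v\in Z$.* Let $\mu$ be the law of $y_s$ when $v$ is reached and plays $u_v$. Choose $y$ with $\gamma=\mu(y)-q\ne0$, where $q=\nu_s^x(a)(y)$. Let $X_m$ indicate that $s$ observes $y$ the $m$th time it takes $a$, and put

$$\Lambda_M=\frac{\sum_{m\le M}b_m(X_m-q)}{1+\sum_{m\le M}b_m^2}.$$

The $m$th use of $a$ is the $m$th call of $v$, and the greedy action of $v$ is eventually correct. So the conditional mean of $X_m$ is $q+\gamma b_m$ for all large $m$.

Write $C_m=\sum_{j\le m}b_j^2$. Since $\sum b_m^2/(1+C_m)^2<\infty$, the martingale convergence theorem and Kronecker's lemma give $\Lambda_M\to\gamma$ almost surely. In the stationary environment $\nu_s^x$, the same argument gives $\Lambda_M\to0$ whenever $a$ is taken infinitely often.

Let $E_s$ be the set of histories that have limit $\nu_s^x$ and satisfy $\Lambda_M\to\gamma$. It is null in $\nu_s^x$ by the second condition, and in every other environment by the first.

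Finally, apply Lemma 4 to the learners outside $Z$, with $g_s$ a $b'$-greedy rule. In every stationary environment each of them switches almost surely, which gives (i). Lemma 4(ii) gives (ii). □

So the guarantee "$e_n\le b_n$ eventually" implies collective convergence in all generic CEGs if and only if $\sum b_n^2<\infty$. The rate $n^{-1/2-\varepsilon}$ is enough, and $n^{-1/2}$ is not.

Taking $b$ to be the indicator of a sparse infinite set shows more. Collective convergence can fail although every learner's cumulative error, in every stationary environment, almost surely grows as slowly as we please.

## 6. EXAMPLES

### 6.1 Thompson Sampling

With a positive floor, being greedy with respect to sample means is square convergent, since the error is eventually zero. Without a floor, the class contains an asymptotically optimal bandit rule.

Let $\sigma=0$ and let observations be successes and failures. For each action with $j$ successes in $N$ trials, Thompson sampling draws a sample from $\mathrm{Beta}(j+1,N-j+1)$. It takes the action with the largest sample.

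**Proposition 1:** Thompson sampling is square convergent.

**Proof:** The posterior of an action taken infinitely often concentrates at its success probability, which is below 1. An action taken finitely often keeps a fixed posterior with full support. If there were actions of the second kind, the probability of choosing one would stay bounded away from zero, contrary to conditional Borel–Cantelli. So all actions are taken infinitely often.

If all actions are optimal, there is nothing to prove. Otherwise choose $\theta$ below the best success probability and above all smaller ones. A $\mathrm{Beta}(j+1,N-j+1)$ sample exceeds $\theta$ with probability $P(\mathrm{Bin}(N+1,\theta)\le j)$. By Hoeffding's inequality, there is $\lambda>0$ such that, eventually, every suboptimal $a$ has

$$p_n(a)\le e^{-\lambda N_a}+e^{-\lambda N_*}.$$

Here $N_a$ is the current count of $a$, and $N_*$ is the largest count of an optimal action. It follows that $e_n\to0$, and then that $N_*\ge n/(2|A(s)|)$ eventually.

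Since $N_a$ increases whenever $a$ is taken, $\sum_np_n(a)\mathbf 1\{a_n=a\}<\infty$. The $n$th term has conditional mean $p_n(a)^2$, so $\sum_np_n(a)^2<\infty$. □

**Corollary 3:** In a CEG with no ties in setting (S2), let all rules be square convergent and let $s$ use Thompson sampling. Let $q_a$ be its success probability after action $a$ under the SPE, and let $q^*=\max_aq_a$. If $q_a<q^*$, the number $N_a(n)$ of times it takes $a$ in its first $n$ calls satisfies

$$N_a(n)/\ln n\to1/\mathrm{kl}(q_a,q^*)\quad\text{in probability},$$

where $\mathrm{kl}$ is the Bernoulli relative entropy.

**Proof:** In stationary environments, Kaufmann, Korda and Munos [13] show that $\mathbb E N_a(n)\le(1+o(1))\ln n/\mathrm{kl}(q_a,q^*)$. Lai and Robbins [14] show that a rule with such bounds in all environments has $P(N_a(n)\ge(1-\varepsilon)\ln n/\mathrm{kl}(q_a,q^*))\to1$ for every $\varepsilon>0$. Together these give the stated limit under $P_{\nu_s}$.

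By Theorem 1(ii) and Corollary 1, the law of the history of $s$ in the game is absolutely continuous with respect to $P_{\nu_s}$. This preserves convergence in probability. □

### 6.2 The Prisoner's Dilemma

Let rewards be independent successes or failures. The success probability is 0.6 under mutual cooperation and 0.4 under mutual defection. It is 0.8 for a lone defector and 0.2 for a lone cooperator.

Suppose the second player sees the first move and runs one learner at each of its two nodes. Then all square convergent rules converge to defection (Corollary 1). If errors of size $n^{-1/2}$ are allowed, the first player can instead converge to cooperation with probability 0.99 (Theorem 4).

Now suppose the moves are simultaneous, so that nobody is settled. Some square convergent pair converges to mutual cooperation with probability 0.99 (Theorem 3). No such pair does so with probability one (Theorem 2).

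## 7. RELATED WORK

The question and the two notions of convergence come from Huang and Sycara [7]. Their theorems concern approximate convergence with constant learning rates, and we neither use nor reprove them. Jehiel and Samet [8] proved convergence near the SPE for greedy play on sample averages with fixed exploration, which is a rule of the kind covered by Corollary 1. Laslier and Walliser [15] treated cumulative proportional reinforcement. Pak and Xu [19] gave general sufficient conditions on how valuations are updated.

These results use the internal form of the rules, and can therefore cover some that are not square convergent. In tree search, likewise, Shah, Xie and Xu [21] reanalyze the bandit algorithm for drifting rewards. Kao, Wei and Subramanian [12] treat a follower as a black box, but design the leader around its regret bound.

Closest in spirit are Friedman and Shenker [4], who derive a solution concept from axioms on learners. Besides optimization in static environments, they require monotonicity and responsiveness. The rationality property of Bowling and Veloso [2] demands a best response to opponents that merely converge. Both approaches constrain behavior in changing environments, whereas our hypothesis does not.

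Local convergence to strict equilibria is known for regularized learning [5] and for a wider stochastic approximation family [16]. Ortega and Braun [18] study it for co-adapting Thompson samplers. Theorem 2 assumes no particular update rule.

The link between square summability and absolute continuity is due to Kakutani [10], and in adapted form to Kabanov, Liptser and Shiryaev [9]. A similar threshold governs covert communication [1]. Kalai and Lehrer [11] assume absolute continuity in order to obtain equilibrium, whereas here it is derived from single-agent performance.

Following a script until a check fails is a familiar device. It appears in Robson's secret handshake [20] and in no-regret constructions such as that of Monnot and Piliouras [17]. The information condition in Corollary 2 is close to Dalkey's effectively perfect information [3].

## 8. CONCLUSIONS

Single-agent guarantees do settle multi-agent learning in generic complete-information games, provided errors are square-summable. No error bound that fails to be square-summable is enough. In general games, such guarantees restrict the possible limits exactly as far as backward induction does, and with private noise they make every strict equilibrium a possible outcome.

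The results are asymptotic and assume finite observation sets. The converses limit what a guarantee can imply, and they use rules built for the game at hand. They do not say that every slower algorithm fails. In particular, by Lemma 3, deterministic rules without an exploration floor are not square convergent, and they still need their own analysis. It remains open how fast collective convergence must be when each learner comes with a finite-time guarantee.
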